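# How long does an optimal transport posterior stay random?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential weights never eliminate an expert. Chee and Loustau proposed to replace the Kullback-Leibler divergence in this algorithm by an entropic transport cost. We ask how long the resulting posterior remains a mixture. Consider $p$ experts, any cost with values in $[0,c]$, a regularization level $\alpha$, and any losses, possibly adapted to the predictions. We prove that for all but a vanishing fraction of priors, the posterior is exactly a Dirac mass after
$$(1+o(1))\,\frac{\log p}{2\log\coth(c/2\alpha)}$$
rounds. The constant is optimal. The proof starts from an exact identity: under fixed losses, a Dirichlet prior evolves as a mixture of Dirichlet laws whose total parameter undergoes binomial thinning, at a rate that depends only on $c/\alpha$.

*Keywords:* PAC-Bayesian theory; Optimal transport; Sequential learning; Dirichlet distribution; Support size

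## 1. Introduction

### 1.1. Optimal transport posteriors

PAC-Bayesian procedures balance a loss against a divergence from a prior (see [1, 2]). With the Kullback-Leibler divergence, the solution is a Gibbs measure, which has the same support as the prior. Other divergences are studied in [3]. In order to penalize criteria such as energy consumption, Chee and Loustau [4] use, on a finite set $\mathcal G$ of $p$ experts,
$$\mathcal W_\alpha(\rho,\pi)=\min_{\Lambda}\big\{\mathbb E_\Lambda C+\alpha\,\mathcal K(\Lambda,\rho\otimes\pi)\big\}.$$
Here $\Lambda$ ranges over couplings of $\rho$ and $\pi$, and $\mathcal K$ is the Kullback-Leibler divergence. Given a loss $h:\mathcal G\to\mathbb R$, their update is
$$S_h(\pi)\in\arg\min_{\rho\in\mathcal P(\mathcal G)}\big\{\mathbb E_{g\sim\rho}h(g)+\mathcal W_\alpha(\rho,\pi)\big\}.\tag{1}$$

A single step of (1) is a classical problem. It appears in rate-distortion theory [5], rational inattention [6] and maximum likelihood for mixtures [7, 8]. Its solution is known to be more concentrated than $\pi$ in examples, an effect called entropic bias [9, 10].

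Several results bound the number of atoms after one step. Lindsay [7] shows that some solution has no more atoms than $\pi$. Polyanskiy and Wu [11] obtain logarithmic bounds for univariate Gaussian mixtures. The closest work is that of Jiang [12]. There, $\pi$ has random Dirichlet weights, and the solution has $O(r+\log(1/\delta))$ atoms with probability $1-\delta$ when the kernel is sufficiently close to rank $r$.

Iterated entropic steps have mainly been studied for the quadratic cost, in a continuous-time limit. With the entropy taken relative to Lebesgue measure, they add diffusion [13]. These results do not say whether the iterates of (1) keep any randomness.

### 1.2. Main contributions

We study the following procedure. Throughout, $C$ takes values in $[0,c]$ with $c>0$, and
$$K(y,x)=e^{-C(y,x)/\alpha},\qquad \varepsilon=e^{-c/\alpha},\qquad \kappa=\frac{1-\varepsilon}{1+\varepsilon}=\tanh\frac{c}{2\alpha}.$$

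> **Algorithm 1.** Start from $\rho_0=\pi$. For $t=1,2,\dots$:
> 1. Draw $\hat g_t\sim\Pi(\rho_{t-1})$, where $\Pi(\rho)(g)\propto\sum_xK(g,x)\rho_x$.
> 2. Receive $h_t$, an arbitrary function of $\hat g_1,\dots,\hat g_t$ with values in $\mathbb R^{\mathcal G}$.
> 3. Set $\rho_t=S_{h_t}(\rho_{t-1})$.

We call the sequence of functions in step 2 a *loss rule*. It is fixed before the prior is drawn. Algorithm 3 of [4], in the scaling used in the proof of their Theorem 2.4, corresponds up to additive constants to
$$h_t(g)=\lambda\ell(g,z_t)+\frac{\lambda^2}{2\alpha}\big(\ell(g,z_t)-\ell(\hat g_t,z_t)\big)^2.\tag{2}$$
If (1) has several solutions, we take the lexicographically largest one for a fixed order on $\mathcal G$. Some convention is needed, since every $\rho$ is optimal when $C$ and $h$ are constant.

Our object is the *collapse time*
$$\tau=\min\{t\ge0:\rho_t\text{ is a Dirac mass}\}.$$
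Some priors never collapse, so we draw the prior at random. We obtain two results, with no assumption on the cost beyond boundedness.

- For fixed losses, $\rho_n$ is an exact mixture of Dirichlet laws with a binomial total parameter (Theorem 2.2). For a uniformly drawn prior, this gives $\mathbb P(\tau>n)\le(p-1)(1-\varepsilon)^n$.
- For arbitrary loss rules, the worst-case collapse time is $(1+o(1))\log p/(2\log(1/\kappa))$ (Theorem 2.4).

Section 2 states the results and Section 3 proves them.

## 2. Collapse inequalities

For nonempty $B\subset\mathcal G$, let $\Delta_B$ be the set of probabilities with support exactly $B$, written as row vectors. It carries Lebesgue measure on all coordinates but one, or the unit mass if $|B|=1$.

For a nonzero $a\in\{0,1,2,\dots\}^{\mathcal G}$ with support $B$, the law $\mathrm{Dir}(a)$ has density proportional to $\prod_{x\in B}\pi_x^{a_x-1}$ on $\Delta_B$. We write $|a|=\sum_xa_x$. The *flat* law on the simplex corresponds to $a=(1,\dots,1)$, so that $|a|=p$. For large $|a|$, the law $\mathrm{Dir}(a)$ describes a small random perturbation of the prior $a/|a|$.

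### 2.1. The law of the posterior

Fix $h$ and $B$. For $u\in E_B=\{u\in\mathbb R^B:\sum_xu_x=0\}$, $y\in\mathcal G$ and $x\in B$, put
$$\psi_y(u)=\log\sum_{x\in B}K(y,x)e^{u_x}-\frac{h(y)}\alpha,\qquad \psi=\max_y\psi_y,$$
$$\mu_u(x)=\frac{e^{u_x}}{\sum_{x'}e^{u_{x'}}},\qquad P_u(y,x)=\frac{K(y,x)e^{u_x}}{\sum_{x'}K(y,x')e^{u_{x'}}}.$$
The first lemma says that the update inverts a contracting Markov kernel.

**Lemma 2.1.** *There are Borel sets $Z_A\subset E_B$, indexed by nonempty $A\subset\mathcal G$, such that $(A,u,\rho)\mapsto\rho P_u$ is a bijection from $\{(A,u,\rho):u\in Z_A,\ \rho\in\Delta_A\}$ onto $\Delta_B$, and $S_h(\rho P_u)=\rho$ for all such triples.*

*If $u\in Z_A$, then $\psi_y(u)=\psi(u)$ for $y\in A$, and the rows $K(y,\cdot)|_B$, $y\in A$, are linearly independent. Moreover, for every $u$, every $y$ and all probabilities $\sigma,\sigma'$,*
$$\varepsilon\mu_u\le P_u(y,\cdot)\le\varepsilon^{-1}\mu_u,\qquad \|\sigma P_u-\sigma'P_u\|_{TV}\le\kappa\|\sigma-\sigma'\|_{TV}.\tag{3}$$

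**Remark 1.** This geometry is essentially known (see [6, 7, 14]), and $\kappa$ is Birkhoff's contraction coefficient [15]. We include a proof in order to handle ties. The lemma gives $|A|\le|B|$, so the number of atoms never increases. After time $\tau$, the posterior is $\delta_{x_t}$, where $x_t$ minimizes $h_t(\cdot)+C(\cdot,x_{t-1})$.

**Theorem 2.2.** *Let $h_1,h_2,\dots$ be deterministic and let $\pi\sim\mathrm{Dir}(a)$ with $|a|=M$. Then $\rho_n$ has law $\sum_b\nu_n(b)\,\mathrm{Dir}(b)$, for a probability $\nu_n$ on integer vectors under which*
$$|b|-1\sim\mathrm{Binomial}\big(M-1,(1-\varepsilon)^n\big).$$
*In particular,*
$$\mathbb P(\tau>n)\le\mathbb E\,|\mathrm{supp}\,\rho_n|-1\le(M-1)(1-\varepsilon)^n.$$

**Remark 2.** Dirichlet mixtures indexed by a death process are familiar from the Fleming-Viot diffusion [16], where they come from resampling noise. Here the dynamics is deterministic and only the prior is random. The proof uses two ideas from Monge-Ampère theory: stratifying the measure of a maximum (compare [17]), and comparing the total masses of mixed measures (compare [18]).

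### 2.2. The collapse time

Adaptive losses can learn about the posterior through the predictions. The next theorem shows that they cannot prevent collapse.

**Theorem 2.3.** *There are $\theta\in(0,1)$ and $\Gamma<\infty$, depending only on $c/\alpha$, with the following property. Let $\pi\sim\mathrm{Dir}(a)$, where $|a|=M$ and $a$ has $k$ nonzero entries. For every loss rule, every $n\ge1$ and every $m\ge0$,*
$$\mathbb P(\tau>m)\le(M-1)\theta^m,\tag{4}$$
$$\mathbb P(\tau>n+m)\le2\varepsilon^{-2}\sqrt{kM}\,\kappa^{n-1}+e^2\,\Gamma k\,\theta^m.\tag{5}$$

In particular, for every loss rule, Lebesgue-almost every prior collapses almost surely. Our main result identifies the worst-case time. Put
$$t_\star(M)=\frac{\log M}{2\log(1/\kappa)}.$$

**Theorem 2.4.**

*(i) For every $\gamma>0$ there are $\gamma'>0$ and $M_0$, depending only on $\gamma$ and $c/\alpha$, such that the following holds. If $\pi\sim\mathrm{Dir}(a)$ with $|a|=M\ge\max(p,M_0)$, then for every cost with values in $[0,c]$ and every loss rule,*
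$$\mathbb P\big(\tau>(1+\gamma)\,t_\star(M)\big)\le M^{-\gamma'}.$$

*(ii) For every $p\ge2$ there is a cost with values in $\{0,c\}$ such that, under the flat law and zero losses,*
$$\mathbb P\big(\tau\le t_\star(p)-j\big)\le2\kappa^{2j}\qquad\text{for all }j\ge0.$$

**Sketch of proof.** When $k=M^{o(1)}$, inequality (5) already gives the sharp constant. It remains to show that the support reaches this size in $o(\log M)$ rounds. We prove that the priors which keep many atoms for one more step occupy a very small volume in logarithmic coordinates. We then show that, in these coordinates, the conditional density of the posterior is too small to compensate. The full proof is in Section 3.4.

**Remark 3.** The constant is optimal over costs and losses, and particular costs can collapse faster. We do not determine the second-order term. The example in (ii) also shows that some priors must be excluded: for even $p$, the uniform prior never collapses there.

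### 2.3. Consequences for regret

For a small learning rate, a collapsed posterior ignores all later data.

**Corollary 2.5.** *Suppose $C(g,g)=0$ and $C(g,g')>\lambda+\lambda^2/(2\alpha)$ for $g\ne g'$. Let $\delta\in(0,1)$ and $n=\lceil e^{c/\alpha}\log(p/\delta)\rceil$. For every prior outside a set of flat measure at most $\delta$, there is a deterministic sequence of $\{0,1\}$-valued losses for which one expert has zero loss, while Algorithm 1 with (2) satisfies*
$$\mathbb E\sum_{t=1}^T\ell(\hat g_t,z_t)\ge\Big(1-\frac1p\Big)(T-n)\qquad\text{for all }T\ge n.$$

*Proof.* Use zero losses for $n$ rounds. By Theorem 2.2, outside a set of priors of measure at most $\delta$, we have $\rho_n=\delta_x$ for some $x$. The oscillation of (2) is smaller than the cost of any move, so $\rho_t=\delta_x$ from then on. Choose $g^\star$ with $\Pi(\delta_x)(g^\star)\le1/p$, and use the loss $\mathbf 1\{g\ne g^\star\}$ in all later rounds. ∎

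## 3. Proofs

We call a polynomial *positive of degree $d$* if it is homogeneous of degree $d$ and has nonnegative coefficients.

### 3.1. Proof of Lemma 2.1

Let $\pi\in\Delta_B$, and put $\tilde K(y,x)=K(y,x)e^{-h(y)/\alpha}$ for $x\in B$. If $\Lambda$ has marginals $\rho$ and $\pi$, then $\sigma\mapsto\mathcal K(\Lambda,\sigma\otimes\pi)$ has the unique minimizer $\rho$. We may therefore view (1) as a joint minimization over $(\Lambda,\sigma)$. Minimizing first over $\Lambda$ by the Gibbs formula shows that the solutions of (1) are exactly the maximizers of
$$\rho\mapsto\sum_{x\in B}\pi_x\log(\rho\tilde K)_x.\tag{6}$$
By strict concavity of the logarithm, all maximizers share the same vector $q=\rho\tilde K$. By the Karush-Kuhn-Tucker conditions, $\rho$ is a maximizer if and only if
$$\sum_x\tilde K(y,x)\frac{\pi_x}{(\rho\tilde K)_x}\le1\quad\text{for all }y,\text{ with equality on }\mathrm{supp}\,\rho.\tag{7}$$

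Let $A^\star(u)=\{y:\psi_y(u)=\psi(u)\}$. If (7) holds and $u\in E_B$ is defined by $e^u\propto\pi/q$, then
$$\mathrm{supp}\,\rho\subset A^\star(u),\qquad\pi=\rho P_u.\tag{8}$$
Conversely, (8) gives $\pi_x=(\rho\tilde K)_xe^{u_x-\psi(u)}$, and hence (7). So $\pi$ determines $u$, and the maximizers form the polytope of all $\rho\ge0$ satisfying (8).

A point of this polytope with support $A$ is lexicographically largest if and only if there is no lexicographically positive vector $v$, supported in $A^\star(u)$, with $vP_u=0$ and $v\ge0$ outside $A$. This condition involves only $A$ and $u$. Together with $A\subset A^\star(u)$, it defines $Z_A$, and the bijection follows.

For $v$ supported in $A^\star(u)$, the equation $vP_u=0$ is equivalent to $v\tilde K=0$. Thus membership in $Z_A$ depends only on $A^\star(u)$, and $Z_A$ is Borel. Testing the condition on $\pm v$ supported in $A$ gives the linear independence.

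The first part of (3) follows from $\varepsilon\le K\le1$. For the second, the ratio $\zeta=P_u(y,\cdot)/P_u(y',\cdot)$ takes values in an interval $[l,l\varepsilon^{-2}]$ and has mean one under $P_u(y',\cdot)$. By convexity,
$$\|P_u(y,\cdot)-P_u(y',\cdot)\|_{TV}=\mathbb E(\zeta-1)_+\le\frac{(1-l)(1-\varepsilon^2/l)}{1-\varepsilon^2}\le\frac{(1-\varepsilon)^2}{1-\varepsilon^2}=\kappa.$$
A maximal coupling of $\sigma$ and $\sigma'$ completes the proof. ∎

### 3.2. Proof of Theorem 2.2

By (3), $Q_u(y,\cdot)=(P_u(y,\cdot)-\varepsilon\mu_u)/(1-\varepsilon)$ is a Markov kernel. For $s\in[\varepsilon,1)$, define
$$F_s(A,u,\rho)=s\mu_u+(1-s)\rho Q_u.$$
The map $F_\varepsilon$ is the bijection of Lemma 2.1. The other values of $s$ will serve to identify the binomial law.

**Lemma 3.1.** *There are measures $du$ on the sets $Z_A$, and positive polynomials $D_{A,u}$ of degree $|B|-|A|$, such that for all $s\in[\varepsilon,1)$ and all Borel $f\ge0$,*
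$$\int_{\Delta_B}f=\sum_A\int_{Z_A}\int_{\Delta_A}f\big(F_s(A,u,\rho)\big)\,(1-s)^{|A|-1}D_{A,u}\big(s,(1-s)\rho\big)\,d\rho\,du.$$

*Proof.* We first show that $F_s$ is a bijection onto $\Delta_B$. Write $F_s=\omega\mu_u+(1-\omega)\rho P_u$, where $1-\omega=(1-s)/(1-\varepsilon)\in(0,1]$. For $\pi\in\Delta_B$, the function
$$u\mapsto\omega\log\sum_xe^{u_x}+(1-\omega)\psi(u)-\langle\pi,u\rangle$$
is strictly convex on $E_B$. It is coercive, since it differs from $\max_xu_x-\langle\pi,u\rangle$ by a bounded function. Its minimizer is the only $u$ for which
$$\pi':=\frac{\pi-\omega\mu_u}{1-\omega}\in\mathrm{conv}\{P_u(y,\cdot):y\in A^\star(u)\}.$$
By Lemma 2.1, $\pi'$ has exactly one preimage under $F_\varepsilon$, and by (8) its second component is $u$. This triple is the unique preimage of $\pi$ under $F_s$.

We now compute the Jacobian. Suppose $Z_A\neq\emptyset$. The gradients $\nabla\psi_y=P_u(y,\cdot)$, $y\in A$, are linearly independent for every $u$. Their differences span a space $N_u\subset E_B$ of dimension $|A|-1$. Hence the set on which the functions $\psi_y$, $y\in A$, coincide is a smooth manifold containing $Z_A$. Its tangent space $T_u=E_B\cap N_u^\perp$ has dimension $|B|-|A|$. Let $du$ be its surface measure.

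The derivatives in $u$ of $\mu_u$ and $P_u(y,\cdot)$ are the covariance matrices $H_\circ$ and $H_y$ of these distributions. Since $P_u(y,\cdot)\ge\varepsilon\mu_u$,
$$v^\top H_yv=\min_{z\in\mathbb R}\sum_xP_u(y,x)(v_x-z)^2\ge\varepsilon\,v^\top H_\circ v.$$
So the derivative $H_y'=(H_y-\varepsilon H_\circ)/(1-\varepsilon)$ of $Q_u(y,\cdot)$ is positive semidefinite.

The derivative of $F_s$ in $\rho$ is $1-s$ times an isomorphism onto $N_u$ that depends on neither $s$ nor $\rho$. The full derivative is therefore block triangular for the decomposition $E_B=N_u\oplus T_u$. Up to a positive factor depending only on $(A,u)$, its absolute determinant is
$$(1-s)^{|A|-1}\det\Big(\Big[sH_\circ+\sum_{y\in A}(1-s)\rho_yH_y'\Big]_{T_u}\Big),$$
where the quadratic form is restricted to $T_u$. By the Cauchy-Binet formula, the determinant of a linear combination of positive semidefinite matrices is a positive polynomial in the coefficients. The area formula concludes the proof. ∎

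Now let $B$ be the support of $a$. The density of $\mathrm{Dir}(a)$ is a positive polynomial of degree $M-|B|$. Evaluated at $F_s$, it is a positive polynomial of the same degree in $(s,(1-s)\rho)$. By Lemma 3.1, if $\pi\sim\mathrm{Dir}(a)$, the density of $(A,u,\rho)=F_s^{-1}(\pi)$ is a combination of the terms
$$s^{M-|b|}(1-s)^{|b|-1}\prod_{y\in A}\rho_y^{b_y-1},\qquad\mathrm{supp}\,b=A,\quad|b|\le M.$$
Its coefficients are nonnegative and depend on neither $s$ nor $\rho$. Integrating out $u$, we find that $\rho$ has law
$$\sum_b\beta(b)\,s^{M-|b|}(1-s)^{|b|-1}\,\mathrm{Dir}(b),$$
where $\beta(b)\ge0$ does not depend on $s$.

This law has mass one for every $s\in[\varepsilon,1)$. The polynomials $s^{M-1-j}(1-s)^j$, $0\le j\le M-1$, are linearly independent, so the binomial theorem forces
$$\sum_{|b|=j+1}\beta(b)=\binom{M-1}{j}.$$
Taking $s=\varepsilon$ proves the theorem for $n=1$. Binomial thinnings compose, so induction gives the general case. The stated inequalities follow from $|\mathrm{supp}\,b|\le|b|$. ∎

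### 3.3. Proof of Theorem 2.3

**Proof of (4).** We simulate a draw from $\Pi(\rho)$ by rejection. Draw $\xi$ with $\mathbb P(\xi=j)=\varepsilon(1-\varepsilon)^j$ for $j\ge0$. Then draw independently $x_1,\dots,x_\xi\sim\rho$ and uniform experts $g_1,\dots,g_{\xi+1}$. For $j\le\xi$, accept $g_j$ with probability $(K(g_j,x_j)-\varepsilon)/(1-\varepsilon)$. Always accept $g_{\xi+1}$, and output the first accepted expert. Given that it is reached, each trial outputs $g$ with probability $p^{-1}\sum_xK(g,x)\rho_x$. The output therefore has law $\Pi(\rho)$.

If $\rho\sim\mathrm{Dir}(b)$, revealing all these variables turns its law into $\mathrm{Dir}(b+\sum_j\mathbf 1_{x_j})$. The next loss is then known, so Theorem 2.2 applies to the next step. We also reveal the index of the resulting mixture, drawn from its conditional law given the new posterior and the revealed variables. This does not affect the algorithm.

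We obtain vectors $b_t$ such that $\rho_t\sim\mathrm{Dir}(b_t)$ given everything revealed up to round $t$. The process $N_t=|b_t|-1$ is a Markov chain with
$$N_0=M-1,\qquad N_t\sim\mathrm{Binomial}(N_{t-1}+\xi_t,\,1-\varepsilon),$$
and $N_t=0$ implies $\tau\le t$.

Choose $v$ so large that $v\varepsilon^{z+1}\ge1/\varepsilon$ for all $0\le z\le2/\varepsilon^2$. Put $V(0)=0$ and $V(z)=z+v$ for $z\ge1$. We have $\mathbb E\xi\le1/\varepsilon$, and the chain jumps from $z$ to $0$ with probability at least $\varepsilon^{z+1}$. Thus, for $z\ge1$,
$$\mathbb E[V(N_t)\mid N_{t-1}=z]\le(1-\varepsilon)z+\frac1\varepsilon+v(1-\varepsilon^{z+1})\le V(z)-\frac{\varepsilon z}2\le\theta V(z),$$
where $\theta=1-\varepsilon/(2+2v)$. For $M\ge2$, stopping the chain at $0$ gives
$$\mathbb P(\tau>m)\le\theta^m\,V(M-1)/V(1)\le(M-1)\theta^m.$$
The case $M=1$ is trivial. ∎

For (5) we need a second way of conditioning. Let $A_t=\mathrm{supp}\,\rho_t$, $k_t=|A_t|$ and $k_{-1}=M$. For $t\ge1$, Lemma 2.1 provides $u_t$ such that $\rho_{t-1}=\rho_tP_t$, where $P_t=P_{u_t}$. Let
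$$\mathcal F_n=\sigma\big((A_t,u_t)_{1\le t\le n},\ \hat g_1,\dots,\hat g_{n+1}\big).$$
Given $\mathcal F_n$, the sequence $(\rho_{n+t})_{t\ge0}$ is again a run of Algorithm 1, for a loss rule whose first loss is deterministic. For $\sigma\in\Delta_{A_n}$ and $0\le t\le n$, write $\sigma^t=\sigma P_n\cdots P_{t+1}$, with $\sigma^n=\sigma$.

**Lemma 3.2.** *Let $\pi\sim\mathrm{Dir}(a)$ with $|a|=M$, and put $\Gamma=\exp\big(2/(\varepsilon(1-\kappa))\big)$. Given $\mathcal F_n$, the posterior $\rho_n$ has a density on $\Delta_{A_n}$ of the form*
$$f_n(\sigma)\propto\Xi(\sigma)\prod_{t=0}^nJ_t(\sigma^t),$$
*where $1\le\Xi\le\Gamma$ and $J_t$ is a positive polynomial of degree $k_{t-1}-k_t$. In particular, this conditional law is at most $\Gamma$ times a mixture of laws $\mathrm{Dir}(b)$ with $\mathrm{supp}\,b=A_n$ and $|b|=M$.*

*Proof.* Let $J_0$ be the density of the prior. Apply alternately Bayes' formula, for each prediction, and Lemma 3.1 with $s=\varepsilon$, for each update. This gives the formula with
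$$J_t(\rho)=D_{A_t,u_t}\Big(\varepsilon\sum_y\rho_y,\ (1-\varepsilon)\rho\Big)\quad(t\ge1),\qquad\Xi(\sigma)\propto\prod_{t=0}^n\Pi(\sigma^t)(\hat g_{t+1}).$$
Since $\varepsilon\le K\le1$, the map $\rho\mapsto\log\Pi(\rho)(g)$ is $2/\varepsilon$-Lipschitz in total variation. By (3), the oscillation of $\log\Xi$ is at most $\sum_t2\kappa^{n-t}/\varepsilon\le\log\Gamma$. Finally, $\prod_tJ_t(\sigma^t)$ is a positive polynomial of degree $M-k_n$ in $\sigma$, and each of its monomials is proportional to a Dirichlet density with $|b|=M$. ∎

**Proof of (5).** Put $\delta=\varepsilon^{-2}\kappa^{n-1}$. We may assume $2\delta\sqrt{kM}\le1$. Let $\mathbb P_*$ be the law of the run whose prior is uniform on $\Delta_{A_0}$. Then $d\mathbb P/d\mathbb P_*=\mathcal L(\pi)\propto\prod_{x\in A_0}\pi_x^{a_x-1}$. Lemma 3.2 and (4), applied with total parameter $k$, give
$$\mathbb P_*(\tau>n+m\mid\mathcal F_n)\le\Gamma k\theta^m.\tag{9}$$

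Given $\mathcal F_n$, the prior belongs to the set $\{\sigma^0:\sigma\in\Delta_{A_n}\}$. By (3), any two vectors $\sigma^1$ are within $\kappa^{n-1}$ in total variation, and $P_1(y,x)\le\varepsilon^{-2}\pi_x$. So every point of this set can be written $\pi(1+\phi)$, with $\|\phi\|_\infty\le\delta\le1/2$ and $\sum_x\pi_x\phi_x=0$. Using $\log(1+\phi_x)\ge\phi_x-\phi_x^2$, we get
$$\log\frac{\mathcal L(\pi(1+\phi))}{\mathcal L(\pi)}\ge-\delta X-M\delta^2,\qquad X=\sum_{x\in A_0}|a_x-1-M\pi_x|.$$
On the event $\{\delta X\le1\}$ we therefore have $\mathcal L(\pi)\le e^2\,\mathbb E_*[\mathcal L\mid\mathcal F_n]$. With (9), this gives
$$\mathbb P(\tau>n+m,\ \delta X\le1)\le e^2\,\mathbb E_*\big[\mathbb E_*[\mathcal L\mid\mathcal F_n]\,\mathbf 1\{\tau>n+m\}\big]\le e^2\,\Gamma k\theta^m.$$
Under $\mathbb P$, the variable $M\pi_x$ has mean $a_x$ and variance at most $a_x$. Hence $\mathbb EX\le k+\sum_x\sqrt{a_x}\le2\sqrt{kM}$, and Markov's inequality gives $\mathbb P(\delta X>1)\le2\delta\sqrt{kM}$. ∎

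### 3.4. Proof of Theorem 2.4

We use two lemmas. The first bounds the volume of the priors that keep many atoms. The link between support size and the Hessian of the value function, combined with a change of variables, is due to Jiang [12, Lemma 1 and Section 3.3]. We combine it with Maurey's empirical method [19].

**Lemma 3.3.** *Let $M\ge\max(p,3)$ and let $d\ge\log M$ be an integer. For any $h$ and $B$, let $\Omega$ be the set of $\pi\in\Delta_B$ with $\min_{x\in B}\pi_x\ge M^{-3}$ and $|\mathrm{supp}\,S_h(\pi)|>d$. Then, with $c_1=18e^4\varepsilon^{-4}$,*
$$\int_\Omega\frac{d\pi}{\prod_x\pi_x}\le(8\log M)^{|B|}\Big(\frac{c_1\log M}{d}\Big)^{d/2}.$$

*Proof.* We may assume $d<|B|$ and $\min h=0$. An expert with $h(y)>c$ has $\psi_y<\psi$, so it is never used. Let $\mathcal C\subset[\varepsilon^2,1]^B$ be the convex hull of the remaining rows of $\tilde K$. For $w\in(0,\infty)^B$, put
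$$\Phi(w)=\max_{q\in\mathcal C}\sum_xw_x\log q_x.$$
The maximizer $q(w)$ is unique. So $\Phi$ is convex and differentiable, with $\nabla\Phi(w)=\log q(w)$.

By (7), the map $S_h$ is semialgebraic. Hence the support $A$ of $S_h(w/\sum_xw_x)$ is constant near almost every $w$. Fix such a point. Let $W=\mathrm{diag}(w)$, and let $G$ be the derivative of $\rho\mapsto\log(\rho\tilde K)$ along $\Delta_A$ at the optimum. By Lemma 2.1, $G$ has full column rank $|A|-1$. The first-order condition is $G^\top w=0$, and the Hessian of the objective in $\rho$ is $-G^\top WG$. The implicit function theorem gives
$$\nabla^2\Phi=G(G^\top WG)^{-1}G^\top.$$
Thus $W^{1/2}\nabla^2\Phi\,W^{1/2}$ is an orthogonal projection of rank $|A|-1$. Summing its principal minors of order $d$, we get, when $|A|>d$,
$$1\le\binom{|A|-1}{d}=\sum_{I\subset B,\ |I|=d}\det\big(\nabla^2_{II}\Phi\big)\prod_{x\in I}w_x.\tag{10}$$

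The integral in the lemma equals $\int_{\Omega'}dw/\prod_xw_x$, where
$$\Omega'=\{z\pi:1\le z\le e,\ \pi\in\Omega\}\subset[M^{-3},e]^B.$$
Insert (10), and in the term indexed by $I$ integrate first over $w_I$. The gradient of a convex function is injective on the set where its Hessian is positive definite. Therefore
$$\int\det\big(\nabla^2_{II}\Phi\big)\,dw_I\le\mathrm{vol}(\log\mathcal C_I)\le\varepsilon^{-2d}\,\mathrm{vol}(\mathcal C_I),$$
where $\mathcal C_I$ is the projection of $\mathcal C$ on the coordinates in $I$. Each remaining coordinate contributes at most $1+3\log M\le4\log M$, and there are at most $2^{|B|}$ sets $I$.

It remains to bound $\mathrm{vol}(\mathcal C_I)$. This set is the convex hull of at most $M$ points of $[0,1]^d$. Given a convex combination, sample $j$ of these points independently according to its weights. Their average has mean squared distance at most $d/j$ from the combination. Take $j=\lceil d/\log M\rceil$. Then $\mathcal C_I$ is covered by $M^j\le e^{2d}$ balls of radius $\sqrt{\log M}$, each of volume at most $(18\log M/d)^{d/2}$. ∎

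The second lemma bounds the conditional density in the same coordinates. The old factors $J_t$ have large degree, but they depend on the current posterior through few directions.

**Lemma 3.4.** *Let $\eta\in(0,1)$, $L=\lceil16/\eta\rceil+1$ and $r=\lceil M^{\eta/2}\rceil$. If $M$ is large enough in terms of $\eta$ and $\varepsilon$, then for all $n\ge L$ and $\sigma\in\Delta_{A_n}$,*
$$f_n(\sigma)\prod_{y\in A_n}\sigma_y\le e\,\Gamma\,2^{k_{n-L}}M^{4Lr}.$$

*Proof.* Fix $\sigma$ and let $y_0$ be its heaviest atom. Extend each $\phi\in[-\frac12,\frac12]^{A_n\setminus\{y_0\}}$ to $A_n$ by requiring $\sum_y\sigma_y\phi_y=0$. Then $\|\phi\|_\infty\le M/2$. The perturbation $\sigma(1+\phi)$ propagates backwards as $\sigma^t(1+\phi^t)$, where $\phi^n=\phi$ and
$$\phi^{t-1}_x=(R_t\phi^t)_x:=\sum_y\frac{P_t(y,x)}{\sigma^{t-1}_x}\,\phi^t_y\,\sigma^t_y.$$

The operator $R_t:L^2(\sigma^t)\to L^2(\sigma^{t-1})$ is a conditional expectation, so it contracts both the $L^2$ norm and the supremum norm. By (3), its kernel is at most $\varepsilon^{-2}$. Hence $\|R_t\phi\|_\infty\le\varepsilon^{-2}\|\phi\|_2$, and its Hilbert-Schmidt norm is at most $\varepsilon^{-2}$. Let $v_{t,j}$, $j\le r$, be its leading right singular vectors, or all of them if $k_t<r$. For large $M$ we have $\varepsilon^{-4}/r\le M^{-\eta/4}$, and so
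$$\|\phi^{t-1}\|_2^2\le\sum_{j\le r}\langle\phi^t,v_{t,j}\rangle^2+M^{-\eta/4}\|\phi^t\|_2^2.\tag{11}$$

Consider the linear forms $\phi_{y_0}$ and $\langle\phi^t,v_{t,j}\rangle$, for $n-L+2\le t\le n$ and $j\le r$. There are at most $Lr$ of them, and they take values in $[-M/2,M/2]$. Cut this interval into $M^4$ equal pieces. This divides the smaller cube $[-\frac14,\frac14]^{k_n-1}$ into at most $M^{4Lr}$ cells. Subtract from the largest cell one of its own points. We obtain a set $U\subset[-\frac12,\frac12]^{k_n-1}$ on which all the forms have absolute value at most $M^{-3}$, and
$$\mathrm{vol}(U)\ge2^{-k_n}M^{-4Lr}.$$

Let $\phi\in U$. Then $\|\phi^t\|_\infty\le1/2$ for all $t$. Iterating (11) $L-1$ times gives, for large $M$,
$$\|\phi^{n-L+1}\|_2^2\le2M^{-5}+\tfrac14M^{-4}\le M^{-4}.$$
Hence $\|\phi^t\|_\infty\le\varepsilon^{-2}M^{-2}\le1/M$ for $t\le n-L$.

In Lemma 3.2, the factors with $t\le n-L$ have total degree at most $M-1$, and the others have total degree $k_{n-L}-k_n$. Since their coefficients are nonnegative,
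$$f_n(\sigma(1+\phi))\ge\Gamma^{-1}(1-1/M)^{M-1}\,2^{k_n-k_{n-L}}f_n(\sigma)\ge(e\Gamma)^{-1}2^{k_n-k_{n-L}}f_n(\sigma).$$
The points $\sigma(1+\phi)$, $\phi\in U$, fill a subset of $\Delta_{A_n}$ of measure $\mathrm{vol}(U)\prod_{y\ne y_0}\sigma_y$. The lemma follows because $f_n$ has integral one. ∎

**Proof of (i).** Fix $\eta\in(0,1)$. Below, $M$ is large and the implicit constants depend only on $\eta$ and $\varepsilon$.

Let $n\ge L$ and condition on $\mathcal F_n$. Suppose that $\bar k:=k_{n-L}\ge M^\eta$, and put $d=\lceil\bar k/\sqrt{\log M}\rceil$. A Beta density with positive integer parameters summing to $M$ is bounded by $M$. By Lemma 3.2, the conditional probability that $\rho_n$ has an atom lighter than $M^{-3}$ is therefore at most $\Gamma/M$. Since $k_n\le\bar k$, Lemmas 3.3 and 3.4 give
$$\mathbb P(k_{n+1}>d\mid\mathcal F_n)\le\frac\Gamma M+e\,\Gamma M^{4Lr}(16\log M)^{\bar k}\Big(\frac{c_1\log M}d\Big)^{d/2}.$$
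We have $r\log M=o(\bar k)$ and $d\ge c_1M^{\eta/2}\log M$. The logarithm of the last term is thus at most
$$O(\bar k\log\log M)-\frac\eta4\,\bar k\sqrt{\log M}\le-\log M.$$

So, as long as the support has at least $M^\eta$ points, each block of $L+1$ rounds multiplies its size by at most $2/\sqrt{\log M}$, except with probability $(\Gamma+1)/M$. Put $n_0=(L+1)\lceil3\log M/\log\log M\rceil$. Since $k_0\le M$,
$$\mathbb P(k_{n_0}\ge M^\eta)=O\Big(\frac{\log M}M\Big).$$

Now condition on $\mathcal F_{n_0}$, on the event $\{k_{n_0}<M^\eta\}$. By Lemma 3.2, the law of $\rho_{n_0}$ is at most $\Gamma$ times a mixture of Dirichlet laws with total parameter $M$ and fewer than $M^\eta$ atoms. Apply (5) to each of them, with
$$n=\big\lceil(1+2\eta)\,t_\star(M)\big\rceil,\qquad m=\Big\lceil\frac{2\eta\log M}{\log(1/\theta)}\Big\rceil.$$
This yields $\mathbb P(\tau>n_0+n+m)=O(M^{-\eta/2})$.

Finally, $n_0=o(\log M)$, and $\theta$ does not depend on $\eta$. We can therefore choose $\eta$ so small that $n_0+n+m\le(1+\gamma)t_\star(M)$ for all large $M$. The claim follows with $\gamma'=\eta/3$. ∎

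**Proof of (ii).** Split $\mathcal G$ into groups $\mathcal G_1$ and $\mathcal G_2$ of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Let the cost be $0$ within a group and $c$ between groups. For $\zeta=\rho(\mathcal G_1)-\rho(\mathcal G_2)$, we have $(\rho K)_x=\frac{1+\varepsilon}2(1\pm\kappa\zeta)$, with the plus sign on $\mathcal G_1$. Write $\zeta_t$ for the value of $\zeta$ at $\rho_t$. With zero losses, (6) shows that $\zeta_t$ maximizes
$$(1+\zeta_{t-1})\log(1+\kappa\zeta)+(1-\zeta_{t-1})\log(1-\kappa\zeta)$$
over $[-1,1]$. Hence $\zeta_t$ is $\zeta_{t-1}/\kappa$, truncated to $[-1,1]$.

If $\tau\le n$, then $|\zeta_n|=1$, and so $|\zeta_0|\ge\kappa^n$. Under the flat law, $\pi(\mathcal G_1)$ has the Beta law with parameters $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$, which gives $\mathbb E\zeta_0^2\le1/(p+1)+1/p^2\le2/p$. Therefore
$$\mathbb P(\tau\le n)\le\frac{2}{p\,\kappa^{2n}}=2\kappa^{2(t_\star(p)-n)}.\qquad∎$$
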